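# Scheduling Renewable Energy Communities with Several Suppliers: A Tight Additive Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadoine, De Grève and Brihaye schedule a renewable energy community by convex optimization, under the assumption that all members have the same supplier. We determine how far this assumption can be relaxed. Let $\sigma$ be the amount by which the spread of the members' import prices, or of their export prices, exceeds the fee on local exchanges. If there is no excess, the convex model remains exact. In general, one added inequality yields a schedule that loses at most $\sigma g\,l^{\max}/(g+l^{\max})$ per flexible member and time step, where $g$ is her generation and $l^{\max}$ her connection capacity. Our main result is that no polynomial-time algorithm reduces this bound by a constant factor, unless P = NP. This holds for every fixed time-independent tariff with $\sigma>0$ and positive grid and peak prices, and for every fixed rational ratio $g/l^{\max}$. The numbers of members and time steps are part of the input. When the excess comes from import prices, it is NP-hard to decide whether sharing saves anything at all, even for two members. Finally, under continuous billing, prices that clear the community pool always exist if $\sigma=0$, whereas deciding their existence is NP-hard if $\sigma>0$.

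## 1 Introduction

European law lets the members of a Renewable Energy Community (REC) share local generation while keeping their rights as final customers, including the choice of a supplier [2]. Neighbours who form a community may therefore hold different retail contracts. A locally produced kWh is then worth more when it reaches a member with an expensive contract, and the schedule of flexible devices should reflect this.

Sadoine, De Grève and Brihaye [1] study day-ahead scheduling without a pool of excess generation (design D1) and with one (design D2). They compute the social optimum in polynomial time as a convex quadratic program. Under continuous billing, they also obtain an equilibrium supported by prices on the pool balance. Their model has one supplier, which Section 2.2 of [1] presents as no loss of generality. The assumption matters, however. A member cannot be a net importer and a net exporter in the same time step. With one supplier, this nonconvex condition can be dropped. With several, the convex program may let a member buy at a low retail price while she sells to a neighbour through the same meter.

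Models with member-specific prices are in use. Manuel de Villena et al. [3] allocate local generation by linear programming once the loads are known. Aittahar et al. [4] also control the devices, and solve mixed-integer programs. Bredereck et al. [5] study the complexity of scheduling uninterruptible jobs against a generation forecast, whereas the appliances of [1] are fully divisible. For general separable problems, Aubin and Ekeland [6] and Udell and Boyd [7] bound the error caused by convexification. We know of no earlier approximation threshold for community scheduling with several suppliers.

This paper makes three contributions.

1. We bound the error of a convex model by an explicit quantity $\Gamma$, which vanishes when contracts differ by at most the pool fee (Theorem 1). We prove that an error of $(1-\varepsilon)\Gamma$ is NP-hard to achieve, for every fixed tariff beyond that limit with positive grid and peak prices (Theorem 2). The proof shows that the peak and upstream grid tariffs of [1] can together enforce systems of linear equations.
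2. For two members whose import prices differ by more than the fee, we show that it is NP-hard to secure any positive fraction of the saving of D2 over D1. With no fee and unpaid exports, the best approximation factor for the total bill is the ratio of the two import prices (Theorem 3).
3. Under continuous billing, we show that the same limit on the contracts decides whether pool-clearing prices always exist (Theorem 4).

Section 2 presents the community, and Section 3 the scheduling problems. Section 4 contains the results. Section 5 discusses their scope and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Community Framework

We use the model of [1] with time steps of unit length, and give each member her own contract. All data are rational.

### 2.1 Prosumer Profile

Member $i\in\mathcal N$ has a base load $d_i^t\ge0$ and a generation $g_i^t\ge 0$ at each step $t\in\mathcal T$, and a connection capacity $l_i^{\max}>0$. She may own appliances. An appliance has a *window* (a set of steps), an *energy* and a *power limit*. It consumes its energy within its window and respects the limit at each step. She may also own a lossless battery, with bounds on power and charge, which ends the day in its initial state. The members who own a device are called *flexible* and form the set $\mathcal F$.

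Let $x_i^t$ be the total consumption of her devices. Her net load $l_i^t$ and her peak $\bar p_i$ satisfy

$$l_i^t=d_i^t+x_i^t-g_i^t=l_i^{t+}-l_i^{t-},\qquad 0\le l_i^{t+}\le\bar p_i\le l_i^{\max},\qquad 0\le l_i^{t-}\le g_i^t. \tag{1}$$

The daily total $\sum_t l_i^t$ does not depend on her decisions. Imports and exports split into nonnegative retail and community parts,

$$l_i^{t+}=i_i^{ret,t}+i_i^{com,t},\qquad l_i^{t-}=e_i^{ret,t}+e_i^{com,t}, \tag{2}$$

and the pool is balanced:

$$h^t:=\sum_i\big(e_i^{com,t}-i_i^{com,t}\big)=0. \tag{3}$$

As in [1], $l_i^{t+}$ and $l_i^{t-}$ are the positive and negative parts of the net load. This is the *meter condition*

$$l_i^{t+}\,l_i^{t-}=0. \tag{4}$$

A *schedule* $\Theta=(\Theta_i)_i$ is a choice of all variables that satisfies the device constraints and (1)–(4). We assume that one exists.

### 2.2 Cost Structure

The *contract* of member $i$ consists of an import price $a_i^t$ and an export price $b_i^t\le a_i^t$. The pool sells at $\lambda_{iloc}^t$ and buys at $\lambda_{eloc}^t$. Its *fee* is $\phi^t=\lambda_{iloc}^t-\lambda_{eloc}^t\ge0$. With $L^t=\sum_i l_i^t$, the commodity cost of member $i$ and the total cost are

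$$c_i=\sum_t\big(a_i^t i_i^{ret,t}-b_i^t e_i^{ret,t}+\lambda_{iloc}^t i_i^{com,t}-\lambda_{eloc}^t e_i^{com,t}\big),$$

$$f=\sum_i c_i+\alpha\sum_t (L^t)^2+\beta\sum_i\bar p_i ,$$

where $\alpha,\beta>0$ are the upstream grid price and the peak price. We define the *excess spread* $\sigma^t$ and the *error budget* $\Gamma$ by

$$\sigma^t=\max_{i,j}\max\big\{0,\ a_j^t-a_i^t-\phi^t,\ b_i^t-b_j^t-\phi^t\big\},\qquad 
\Gamma=\sum_t\sigma^t\sum_{i\in\mathcal F}\frac{g_i^t\,l_i^{\max}}{g_i^t+l_i^{\max}}. \tag{5}$$

Our lower bounds hold for a *fixed tariff*. This means two contracts $(a_1,b_1)$ and $(a_2,b_2)$, pool prices, and $\alpha,\beta>0$, all independent of time and not part of the input. If $\sigma>0$, we can number the contracts so that

$$\text{(I)}\quad \sigma=a_2-a_1-\phi\qquad\text{or}\qquad\text{(E)}\quad\sigma=b_1-b_2-\phi .$$

Any larger time-independent menu with $\sigma>0$ contains two contracts with the same $\sigma$, so the lower bounds apply to it too.

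## 3 Day-Ahead Energy Resources Scheduling Problem

### 3.1 Centralized optimization models

Let $C^*$ be the minimum of $f$ over all schedules (design D2). Let $C^*_{D1}$ be the minimum over schedules that do not use the pool.

The *convex model* (R) is obtained by removing (4). For $i\notin\mathcal F$, we fix $l_i^{t\pm}$ at their known values. For $i\in\mathcal F$, we add

$$g_i^t\,l_i^{t+}+l_i^{\max}\,l_i^{t-}\le g_i^t\,l_i^{\max}. \tag{6}$$

Every schedule satisfies (6), which is the usual convex envelope inequality. Model (R) is a convex quadratic program and can be solved exactly in polynomial time [8].

### 3.2 Noncooperative game

Under the continuous proportional billing of [1], member $i$ pays

$$B_i=c_i+\alpha\sum_t l_i^tL^t+\beta\bar p_i .$$

A *price equilibrium* is a schedule $\Theta$ together with a vector $\pi\in\mathbb R^{\mathcal T}$ such that each $\Theta_i$ minimizes $B_i+\pi^\top h$, given the decisions of the others. The minimization is subject to the member's own constraints, including (4). These are the Nash equilibria of the extended game that Algorithm 2 of [1] is designed to solve.

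## 4 Analysis and Resolution

### 4.1 The convex model

**Theorem 1.** *For arbitrary contracts, a schedule of cost at most $C^*+\Gamma$ can be computed in polynomial time. In particular, an optimal schedule can be computed if $\sigma^t=0$ for all $t$.*

The single-supplier result of [1] thus extends to all contracts that differ by at most the fee.

*Proof.* An optimal solution of (R) costs at most $C^*$. By (6), it satisfies

$$\min(l_i^{t+},l_i^{t-})\le \frac{g_i^t\,l_i^{\max}}{g_i^t+l_i^{\max}}\qquad(i\in\mathcal F).$$

We restore (4) for each pair $(i,t)$ in turn, omitting $t$ from the notation. While $l_i^+$ and $l_i^-$ are both positive, apply the first available operation below, by the largest possible amount.

| | Lower both of | Compensation | Cost per kWh |
|---|---|---|---|
| 1 | $i_i^{com},\ e_i^{com}$ | none | $-\phi$ |
| 2 | $i_i^{ret},\ e_i^{ret}$ | none | $b_i-a_i$ |
| 3 | $i_i^{ret},\ e_i^{com}$ | a pool buyer $j\ne i$ buys at retail instead | $a_j-a_i-\phi$ |
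| 4 | $i_i^{com},\ e_i^{ret}$ | a pool seller $j\ne i$ sells at retail instead | $b_i-b_j-\phi$ |

If operation 3 is reached, then $i_i^{com}=0$, so (3) provides the member $j$. The same argument applies to operation 4.

Each operation preserves (1)–(3), all net loads, and $l_j^\pm$ for $j\neq i$. It lowers $l_i^+$ and $l_i^-$ equally, at a cost of at most $\sigma^t$ per kWh. It also sets to zero a pool variable or a retail variable of $i$. None of these increases while $(i,t)$ is treated, so at most $2|\mathcal N|+2$ operations are needed per pair. Their total cost is at most $\Gamma$. ∎

We call this procedure *netting*. For design D1 only operation 2 occurs, so $C^*_{D1}$ can always be computed in polynomial time.

### 4.2 The approximation threshold

**Theorem 2.** *Fix a tariff with $\sigma>0$, a rational $\kappa>0$, and $\varepsilon\in(0,1)$. Given a community and a number $C_0$, it is NP-hard to distinguish*

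$$C^*=C_0-\Gamma\qquad\text{from}\qquad C^*\ge C_0-\varepsilon\Gamma .$$

*This holds even if there are no batteries, all members but one hold the same contract, and only one flexible member generates, with $g^t\in\{0,\kappa\,l^{\max}\}$.*

*Consequently, unless P = NP, no polynomial-time algorithm always returns a schedule of cost at most $C^*+(1-\varepsilon)\Gamma$.*

The consequence follows by applying the first statement with $\varepsilon/2$. Theorem 1 is therefore optimal in its dependence on both the excess spread and the ratio of generation to connection capacity.

In the proof, one inflexible member makes exports profitable for the others. A group of consumers then confines the net load of one prosumer to a polytope, over which her total export is hard to maximize.

#### 4.2.1 Preliminary results

*Scaling.* Multiplying all energies and capacities by $s>0$ multiplies the linear costs and $\Gamma$ by $s$, and the quadratic cost by $s^2$. Up to the common factor $s$, this replaces $\alpha$ by $s\alpha$. In a reduction, **we may therefore give $\alpha$ any positive rational value**.

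Call a community *anchored* if member $0$ holds contract 2 and has no device, all other members hold contract 1, and at every step

$$l_0^t\ge\sum_{i\ne0}g_i^t\quad\text{in case (I)},\qquad -l_0^t\ge\sum_{i\neq0}l_i^{\max}\quad\text{in case (E)}.$$

**Lemma 1.** *In an anchored community with given net loads, the least value of $\sum_ic_i$ is $C-\sigma X$. Here $X=\sum_{i\ne0}\sum_tl_i^{t-}$, and $C$ does not depend on the net loads chosen.*

*Proof.* In case (I), only members $i\ne0$ export. Compared with retail trading, each kWh sent through the pool saves at most

$$a_2-b_1-\phi=\sigma+a_1-b_1>0.$$

Member $0$ can absorb all exports, which attains this saving. Hence member $i\neq0$ accounts for $a_1l_i^{t+}-(a_1+\sigma)l_i^{t-}=a_1l_i^t-\sigma l_i^{t-}$.

In case (E), only members $i\neq0$ import. Each kWh sent through the pool saves at most $a_1-b_2-\phi=\sigma+a_1-b_1$, and member $0$ can supply all imports. Hence member $i\ne0$ accounts for $(b_1-\sigma)l_i^{t+}-b_1l_i^{t-}=(b_1-\sigma)l_i^t-\sigma l_i^{t-}$.

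In both cases, the sums $\sum_tl_i^t$ and the retail value of the load of member $0$ are constants. ∎

We reduce from the following form of the PCP theorem [9, Proposition 2.1.2]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from *$\delta$-unsatisfiable* ones, for which every assignment violates at least a fraction $\delta$ of the clauses.

**Lemma 2.** *Fix a rational $q\in(0,1)$ and $\varepsilon'>0$. There are a rational $\eta>0$ and a polynomial-time map from such formulas to systems*

$$\sum_{j\in J_c}z_j=\tau_c\quad(c\in\mathcal E),\qquad x^c+\sum_{j\in J_c}z_j=\tau_c=1\quad(c\in\mathcal D), \tag{7}$$

*with integers $\tau_c$ and variables $z_j,x^c\in[0,1]$, that have the following properties.*

1. *If the formula is satisfiable, (7) has a solution with $x\in\{0,1\}^{\mathcal D}$ and $\sum_cx^c=q|\mathcal D|$.*
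2. *If it is $\delta$-unsatisfiable, every $(x,z)$ in the unit cube that satisfies each equation up to an error $\eta$ has $\sum_c|x^c-q|\le\varepsilon'|\mathcal D|$.*

The proof is in Appendix A.

#### 4.2.2 Proof of Theorem 2

Itai [10] showed that network flows express linear programs once prescribed arcs are required to carry equal flows. We obtain flow conservation from the upstream grid cost, and equal flows from the peak tariff.

Put $q=\kappa/(1+\kappa)$ and apply Lemma 2 with $\varepsilon'=\varepsilon q(1-q)$. An *occurrence* is a pair $o=(c,j)$ with $j\in J_c$. Let $O_j$ be the set of occurrences of $j$, which we may assume nonempty, and let $K=\sum_j|O_j|$. Set

$$\Gamma=\sigma q(1-q)|\mathcal D|,\qquad R=\Big\lceil\frac{2K^2\Gamma}{\beta\eta}\Big\rceil,\qquad \alpha=\frac{4\Gamma(2KR+1)^2}{\eta^2}. \tag{8}$$

**Time steps.** There is a step $0$ and a step $c$ for each equation. Each occurrence $o=(c,j)$ has $2R-1$ *private* steps $t(o,1),\dots,t(o,2R-1)$. We also write $t(o,0)=0$ and $t(o,2R)=c$. A private step $t(o,r)$ is called *odd* if $r$ is odd.

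**The prosumer.** She holds contract 1 and generates $q$ at each step of $\mathcal D$. Her capacity is $1-q$, and her only base load is $1-q$ at step $0$. She has one appliance, with window $\mathcal D$, power limit $1$ and energy $q|\mathcal D|$. Write $x^c$ for its consumption.

Her peak is always $1-q$. She will be the only flexible member who generates, so the value of $\Gamma$ in (8) agrees with (5). Her total export satisfies

$$X=\sum_{c\in\mathcal D}(q-x^c)^+=\tfrac12\sum_{c\in\mathcal D}|x^c-q|\le q(1-q)|\mathcal D|. \tag{9}$$

The inequality follows from $(q-x)^+\le q(1-x)$ on $[0,1]$. It is an equality when $x$ is binary.

**The consumers.** For each $j$ and each $1\le r\le2R$ there is a consumer $(j,r)$, with contract 1 and capacity $K+1$. For each $o\in O_j$ she has an appliance with window $\{t(o,r-1),t(o,r)\}$, and with energy and power limit $1$. Let $y_{o,r}$ be its consumption at $t(o,r)$.

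Exactly one step of this window is odd. Let $u_{o,r}$ be the consumption there, so that $u_{o,r}=y_{o,r}$ for odd $r$ and $u_{o,r}=1-y_{o,r}$ for even $r$. The consumer has base load $K$ at these odd steps and none elsewhere. Her load at any other step is at most $|O_j|\le K$. Her peak is therefore

$$K+\max_{o\in O_j}u_{o,r}=K+\frac1{|O_j|}\sum_{o\in O_j}u_{o,r}+D_{j,r},$$

where $D_{j,r}\ge0$ is the difference between the maximum and the mean.

Let $Y^t$ be the total consumption of all appliances at step $t$. Put $\omega^t=1/|O_j|$ if $t$ is an odd step of an occurrence of $j$, and $\omega^t=0$ otherwise. At an odd step $t=t(o,r)$ we have $Y^t=u_{o,r}+u_{o,r+1}$. The consumers' peaks thus sum to

$$\text{const}+\sum_t\omega^tY^t+\sum_{j,r}D_{j,r}. \tag{10}$$

**Member 0.** Define targets $\bar Y^c=\tau_c$ at equation steps, $\bar Y^t=1$ at private steps, and

$$\bar Y^0=K-\sum_{c\in\mathcal E\cup\mathcal D}\tau_c+q|\mathcal D| .$$

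Both $\sum_tY^t$ and $\sum_t\bar Y^t$ equal $2RK+q|\mathcal D|$. Choose the fixed net load of member $0$ so that

$$L^t=\Lambda-\frac{\beta\omega^t}{2\alpha}+\big(Y^t-\bar Y^t\big).$$

Take the constant $\Lambda$ sufficiently positive in case (I), or sufficiently negative in case (E), for the community to be anchored. Give member $0$ enough connection capacity. The construction has polynomial size, and schedules exist for every formula.

**The cost.** Since $\sum_t(Y^t-\bar Y^t)=0$,

$$\alpha\sum_t(L^t)^2=\text{const}-\beta\sum_t\omega^tY^t+\alpha\|Y-\bar Y\|_2^2 .$$

The middle term cancels the corresponding term in $\beta$ times (10). By Lemma 1, the least cost compatible with given appliance consumptions is

$$f=C_0+\Pi-\sigma X,\qquad \Pi=\alpha\|Y-\bar Y\|_2^2+\beta\sum_{j,r}D_{j,r}\ \ge0, \tag{11}$$

where $C_0$ can be computed in polynomial time. By (9), $\sigma X\le\Gamma$.

**Satisfiable formulas.** Take $(x,z)$ from Lemma 2.1 and set $y_{o,r}=z_j$ for all $o\in O_j$ and all $r$. Then every $D_{j,r}$ vanishes. We have $Y^t=\bar Y^t$ at private steps and at equation steps, hence also at step $0$. Thus $\Pi=0$ and $\sigma X=\Gamma$, which gives $C^*=C_0-\Gamma$.

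**$\delta$-unsatisfiable formulas.** If $\Pi>\Gamma$, then (11) gives $f>C_0$. Suppose that $\Pi\le\Gamma$. Then every step satisfies

$$|Y^t-\bar Y^t|\le\zeta:=\sqrt{\Gamma/\alpha}=\frac{\eta}{2(2KR+1)} .$$

At a private step, this says that $|y_{o,r}-y_{o,r+1}|\le\zeta$.

For each $j$, one of the $R$ odd indices $r$ has $D_{j,r}\le\Gamma/(\beta R)$. For this $r$, set $z_j=\max_{o\in O_j}y_{o,r}$. Every $o\in O_j$ satisfies $0\le z_j-y_{o,r}\le|O_j|D_{j,r}$, so

$$|y_{o,2R}-z_j|\le2R\zeta+\frac{K\Gamma}{\beta R}.$$

Now $Y^c$ equals $\sum_{j\in J_c}y_{(c,j),2R}$, plus $x^c$ when $c\in\mathcal D$. Hence $(x,z)$ satisfies each equation of (7) up to

$$\zeta+K\Big(2R\zeta+\frac{K\Gamma}{\beta R}\Big)\le\frac\eta2+\frac\eta2=\eta .$$

Lemma 2.2 and (9) give $\sigma X\le\varepsilon\Gamma$. Therefore $C^*\ge C_0-\varepsilon\Gamma$. ∎

**Remark 1.** The consumer construction also applies to the model of [1] itself. Omit the prosumer, take $R=1$ and any $\alpha>0$, and let all members be consumers with one contract. Then $f=C_0+\Pi$, and $\Pi=0$ exactly when $y_{o,r}=z_j$ for a solution $z$ of the equations $\mathcal E$. The single-supplier problem thus contains every feasibility problem over $[0,1]^n$ given by linear equations with 0/1 coefficients.

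### 4.3 Communities of two members

Theorem 2 uses many members, and its gap is additive. The next result concerns two members and measures the error in relative terms.

**Theorem 3.** *Fix a tariff and consider communities of two members without batteries.*

1. *If $a_2-a_1>\phi$, it is NP-hard to decide whether $C^*<C^*_{D1}$. Unless P = NP, no polynomial-time algorithm always secures a positive fraction of the saving $C^*_{D1}-C^*$.*
2. *If $\phi=0$, $b_1=b_2=0$ and $0<a_1<a_2$, it is NP-hard to approximate $C^*$ within any constant factor smaller than $a_2/a_1$. The factor $a_2/a_1$ is achieved in polynomial time, for any number of members.*

The comparison of D1 with D2, which takes two convex programs in [1], thus becomes intractable. The proof is in Appendix B.

### 4.4 Price equilibria

**Theorem 4.** *Consider continuous proportional billing.*

1. *If $\sigma^t=0$ for all $t$, a price equilibrium exists and can be computed in polynomial time.*
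2. *For every fixed tariff with $\sigma>0$, some community of two members has no price equilibrium. Deciding whether one exists is NP-hard, even with three time steps and at most one appliance per member.*

Nonconvexity is a classical obstacle to clearing prices [11]. Theorem 4 identifies the tariffs for which the meter creates this obstacle. For those tariffs, the extended game of [1] may have no equilibrium for an algorithm to find.

*Proof of part 1.* As in [1], the bills have the convex exact potential

$$P=\sum_i(c_i+\beta\bar p_i)+\frac\alpha2\sum_t\Big((L^t)^2+\sum_i(l_i^t)^2\Big).$$

Minimize $P$ over the feasible set of (R) and apply netting. Netting preserves net loads and does not increase $\sum_ic_i$, so the resulting schedule $\Theta$ is still a minimizer.

The constraints are linear, so (3) has a multiplier $\pi$, which can be found by linear programming. The schedule $\Theta$ minimizes $P+\pi^\top h$ over the product of the members' relaxed sets. Each $\Theta_i$ is therefore a best response in the member's relaxed set, and hence also in its subset defined by (4). ∎

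Part 2 is proved in Appendix C.

## 5 Discussion

In the use case of [1], the fee is 0.08 €/kWh by day and 0.033 €/kWh by night. By Theorems 1 and 4, that community could admit any contracts whose prices differ by at most these amounts. A community with a single internal price has $\phi=0$, and any difference between contracts then takes it beyond the limit.

For example, import prices of 0.16 and 0.20 €/kWh, equal export prices and a fee of 0.01 €/kWh give $\sigma=0.03$ €/kWh. A flexible household generating 5 kW behind a 10 kW connection then contributes 0.10 € per hour to $\Gamma$.

The proofs of Theorems 1 and 2 do not use the sign of $\phi$. They also cover a single supplier when a subsidy on shared energy makes $\phi$ negative. In that case $\sigma=-\phi$.

The lower bounds are worst-case statements. Theorems 2 and 3 use long horizons and windows that need not be intervals. Theorem 2 prescribes the ratio $g/l^{\max}$ but not the size of the loads, and $\Gamma$ is a small part of the total bill in its instances. For a short horizon and many small prosumers, bounds of the type in [6, 7] can be much smaller than $\Gamma$. Theorem 2 does not apply to that regime.

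## 6 Conclusion

The exact convex formulation and the price equilibria of [1] extend to several suppliers when import prices, and export prices, differ by at most the pool fee. For every fixed tariff beyond this limit, clearing prices may fail to exist and the optimum is NP-hard to compute. A convex model with one added inequality per flexible member and time step loses at most $\Gamma$. Unless P = NP, no polynomial-time algorithm improves this guarantee by a constant factor. The thresholds for communities with batteries only, or with a prescribed size of the loads, remain open.

## Appendix A. Proof of Lemma 2

The use of proof systems to show hardness of nonlinear optimization over polytopes goes back to Bellare and Rogaway [12]. The variables below resemble those of the Sherali–Adams hierarchy [13]. The last step is the second-moment argument behind the leftover hash lemma [14].

**The system.** Let the formula have $n$ variables, and hence $5n/3$ clauses. Let $m$ be a constant to be chosen. A *word* is a sequence of literals, with repetitions allowed. Introduce a variable $p_\nu$ for each word $\nu$ of length at most $m$, and the equation $p_\emptyset=1$.

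For each word $\nu$ of length less than $m$, introduce a variable $\bar p_\nu$ and the equations

$$p_\nu+\bar p_\nu=1,$$

$$p_{\nu v}+p_{\nu\bar v}+\bar p_\nu=1\quad\text{for each Boolean variable } v,$$

$$p_{\nu\ell_1}+p_{\nu\ell_2}+p_{\nu\ell_3}+\bar p_\nu+s+s'=3\quad\text{for each clause }\ell_1\vee\ell_2\vee\ell_3 .$$

Each clause equation has its own slack variables $s,s'\in[0,1]$. All these equations form $\mathcal E$.

Write $q=Q'/Q$ with integers $Q',Q$. For a sequence $S$ of $m$ Boolean variables, let $\mathcal W_S$ be the set of the $2^m$ words obtained by choosing a sign at each position. The set $\mathcal D$ has one equation for each $S$ and each map $\chi:\mathcal W_S\to\{1,\dots,Q\}$, namely

$$x^{S,\chi}+\sum_{\nu\in\mathcal W_S:\ \chi(\nu)>Q'}p_\nu=1 .$$

For constant $m$ and $Q$, the system has polynomial size.

**Part 1.** Take a satisfying assignment. Set $p_\nu=1$ if all literals of $\nu$ are true, and $p_\nu=0$ otherwise. The equations $\mathcal E$ then hold for suitable complements and slacks. Each $\mathcal W_S$ contains exactly one word $\nu$ with $p_\nu=1$. Thus $x^{S,\chi}$ is binary, and it equals $1$ for a fraction $q$ of the maps $\chi$.

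**Part 2.** Put $\theta=2\eta$, with $\theta\le1$. Fix a word $\nu$ of length less than $m$ and write $p=p_\nu$. The approximate equations imply

$$|p_{\nu v}+p_{\nu\bar v}-p|\le\theta,\qquad p_{\nu\ell_1}+p_{\nu\ell_2}+p_{\nu\ell_3}\ge p-\theta . \tag{12}$$

For each Boolean variable, make true the literal $\ell$ with the larger value $p_{\nu\ell}$, breaking ties arbitrarily. This assignment violates at least $5\delta n/3$ clauses. Each of them contains a false literal of value at least $(p-\theta)/3$, and the negation of that literal has at least the same value. Each variable occurs in five clauses, so at least $\delta n/3$ variables $v$ satisfy

$$p_{\nu v}\,p_{\nu\bar v}\ge\tfrac19\big((p-\theta)^+\big)^2 .$$

Put $\delta'=2\delta/27$. Using $y^2+y'^2=(y+y')^2-2yy'$ and (12), we obtain

$$\frac1n\sum_\ell p_{\nu\ell}^2\le(p+\theta)^2-\delta'\big((p-\theta)^+\big)^2\le(1-\delta')p^2+4\theta .$$

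The last step uses $(p+\theta)^2\le p^2+3\theta$ and $((p-\theta)^+)^2\ge p^2-2\theta$.

Let $P_k=n^{-k}\sum_{|\nu|=k}p_\nu^2$. There are $(2n)^k$ words of length $k$, so $P_{k+1}\le(1-\delta')P_k+2^{k+2}\theta$. Since $P_0\le1$,

$$P_m\le(1-\delta')^m+2^{m+2}\theta . \tag{13}$$

Summing the first relation of (12) along $S$ also gives $\big|1-\sum_{\nu\in\mathcal W_S}p_\nu\big|\le2^m\theta$.

Fix $S$ and draw $\chi$ uniformly. The indicators $I_\nu$ of the events $\chi(\nu)>Q'$ are independent, with mean $1-q$. Up to an error $\eta$,

$$x^{S,\chi}-q=(1-q)\Big(1-\sum_{\nu\in\mathcal W_S}p_\nu\Big)-\sum_{\nu\in\mathcal W_S}\big(I_\nu-(1-q)\big)p_\nu .$$

The last sum has mean zero and variance at most $\sum_{\nu\in\mathcal W_S}p_\nu^2$. The $n^m$ sets $\mathcal W_S$ partition the words of length $m$. Averaging over $S$ and $\chi$ and applying the Cauchy–Schwarz inequality gives

$$\frac1{|\mathcal D|}\sum_{c\in\mathcal D}|x^c-q|\le2^{m+1}\theta+\sqrt{P_m}.$$

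By (13), this is at most $\varepsilon'$ if we first choose $m$ large and then $\eta$ small. Neither choice depends on $n$. ∎

## Appendix B. Proof of Theorem 3

### B.1 The saving of D2 over D1

In this subsection, write $\sigma=a_2-a_1-\phi>0$. The proof of Lemma 1 in case (I) uses only this identity.

We reduce from the NP-complete problem of deciding whether a graph $(V,E)$ has an independent set of size $k$ [15]. By adding isolated vertices and raising $k$ equally, we may assume that

$$\theta:=\sigma(k-\tfrac12)/\beta\ge2.$$

Put $P=2|E|+\theta$. Each vertex $v$ gives two steps, $v$ and $v'$. Member $0$ holds contract 2 and consumes $1$ at every step. Member $1$ holds contract 1 and has capacity $P+\theta$. She generates $1$ at each step $v$ and has base load $P$ at each step $v'$. She owns:

- for each edge $\{v,w\}$, an appliance with window $\{v,w\}$, and with energy and power limit $2$;
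- for each vertex $v$, an appliance with window $\{v,v'\}$, and with energy and power limit $\theta$.

Choose $\alpha$ so small that the upstream cost $G$ is always less than $\mu_0=\min(\beta,\sigma/2)$. By Lemma 1, the least cost for given net loads is

$$C_0-\sigma X+\beta(\bar p_1-P)+G$$

for a constant $C_0$, and $\bar p_1\ge P$. Without the pool, the term $-\sigma X$ becomes $(a_1-b_1)X\ge0$. Hence $C^*_{D1}\ge C_0$. Running every vertex appliance at $v$ gives $X=0$ and $\bar p_1=P$, so $C^*_{D1}<C_0+\mu_0$.

Suppose that $I$ is an independent set of size $k$. Run the appliances of the vertices $v\in I$ at $v'$, and all other appliances at steps of $V\setminus I$. Then $X=k$ and $\bar p_1=P+\theta$. The cost is $C_0-\sigma/2+G<C_0$, so $C^*<C^*_{D1}$.

Suppose that there is no such set. Consider a schedule whose largest export is $\mu\in(0,1]$. Every edge appliance consumes at least $1$ at one of its endpoints. The exporting steps therefore form an independent set, and $X\le(k-1)\mu$. At a step with export $\mu$, the vertex appliance consumes at most $1-\mu$, so $\bar p_1\ge P+\theta-1+\mu$. The cost exceeds $C_0$ by at least

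$$\beta(\theta-1+\mu)-\sigma(k-1)\mu .$$

This expression is affine in $\mu$. It is at least $\beta$ at $\mu=0$ and equals $\sigma/2$ at $\mu=1$, so it is at least $\mu_0$. An optimal schedule therefore has no export, and $C^*=C^*_{D1}$.

Since $C^*_{D1}$ is computable in polynomial time, an algorithm that secures a positive fraction of the saving would distinguish the two cases. ∎

### B.2 The total bill

*Upper bound.* The commodity cost of an optimal solution of (R) is at least $a_1\sum_t(L^t)^+$. Keep its net loads and peaks, impose (4), and trade as much as possible in the pool. Retail imports then total $(L^t)^+$ at step $t$, so the commodity cost is at most $a_2\sum_t(L^t)^+$. The other costs are unchanged and nonnegative. This gives the factor $a_2/a_1$.

*Lower bound.* We use a theorem of Dinur, Guruswami, Khot and Regev [16, Lemmas 4.2 and 4.3], with vertex weights removed by duplication as noted there. For every $\varepsilon>0$, there is a $k$ for which the following is NP-hard. Given a hypergraph with $n$ vertices and edges of size at most $k$, distinguish $\iota\ge(1-\varepsilon)n$ from $\iota\le\varepsilon n$. Here $\iota$ is the largest size of a vertex set that contains no edge.

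Let $\Delta$ be the maximum degree. By taking disjoint copies, we may assume that $\beta(1+k\Delta)\le\varepsilon n$. Choose $\alpha\le\varepsilon$, and let the time steps be the vertices.

Member 1 holds contract 1. She has capacity $1$, base load $1$ at every step, and generation $k\deg(t)$ at step $t$. For each edge $e$ she has an appliance with window $e$, power limit $k$ and energy $k(|e|-1)$. Write its consumption at $t\in e$ as $k-y_e^t$. Then

$$y_e^t\ge0,\qquad\sum_{t\in e}y_e^t=k,\qquad l_1^t=1-\sum_{e\ni t}y_e^t .$$

Member 2 holds contract 2. She has one appliance, available at every step, whose energy is $k$ times the number of edges. Its power limit and her capacity are $k\Delta$.

Since $\sum_tL^t=n$, retail imports total at least $n$. Every edge $e$ has a vertex with $y_e^t\ge1$, so the steps where $l_1^t>0$ contain no edge. Member 1 thus imports at most $\iota$ in total. If $\iota\le\varepsilon n$, it follows that $C^*\ge a_2(1-\varepsilon)n$.

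Now let $I$ contain no edge, with $|I|\ge(1-\varepsilon)n$. Concentrate each $y_e$ on a vertex outside $I$, and let member 2 consume $\sum_{e\ni t}y_e^t$ at step $t$. Then $L^t=1$ at every step. With maximal pool trading, each step has one unit of retail import, which member 1 buys when $t\in I$. Hence

$$C^*\le a_1n+a_2\varepsilon n+\alpha n+\beta(1+k\Delta)\le\big(a_1+\varepsilon(a_2+2)\big)n .$$

The ratio of the two bounds tends to $a_2/a_1$ as $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 4, part 2

We reduce from Partition [15]. Given positive integers $w_1,\dots,w_n$ with sum $W$, the question is whether a subset sums to $W/2$. Choose $\alpha$ with $24\alpha W\le\sigma$.

Member $i\in\{1,\dots,n\}$ holds contract 1 and has capacity $w_i$. She generates $w_i$ at steps 1 and 2, and has base load $w_i$ at step 3. Her appliance has window $\{1,2\}$, and energy and power limit $2w_i$. Her net load is thus $(\xi_i,-\xi_i,w_i)$ with $|\xi_i|\le w_i$, and her peak is constant. Member $0$ holds contract 2 and has no device. Her net load is $(W/2,W/2,0)$ in case (I), and its opposite in case (E).

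Given $\pi$, members sell to the pool at $\rho^t=\lambda_{eloc}-\pi^t$ and buy from it at $\rho^t+\phi$. Step 3 is independent of the other steps, and $\rho^3=a_1$ clears it without trade. On steps 1 and 2, the substitution

$$l\mapsto-l,\qquad (a,b)\mapsto(-b,-a),\qquad \rho\mapsto-\rho-\phi$$

preserves all costs and exchanges cases (I) and (E). We therefore treat case (I).

A member $i\ge1$ who exports at step $t\in\{1,2\}$ imports the same amount at the other step $t'$. Her margin per kWh is

$$\mu^t=\max(b_1,\rho^t)-\min(a_1,\rho^{t'}+\phi).$$

Her upstream cost on these two steps is $\alpha\xi_i\big(2\xi_i+2\sum_{j\ne i}\xi_j\big)$, where $j$ ranges over $\{1,\dots,n\}$. This cost vanishes at $\xi_i=0$, and its slope is at most $6\alpha W\le\sigma/4$ in absolute value.

**A partition gives an equilibrium.** Choose $\xi_i^*=\pm w_i$ with $\sum_i\xi_i^*=0$, and put $\rho^1=\rho^2=a_2-\phi$. Both margins equal $\sigma$. Let the members buy at retail and sell their exports to member $0$, who is indifferent between the pool and her supplier. The pool is balanced. Up to a constant, member $i$ pays for a choice $\xi$

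$$-\sigma|\xi|+2\alpha\xi(\xi-\xi_i^*)\ \ge\ -\sigma|\xi|-2\alpha w_i(w_i-|\xi|)\ \ge\ -\sigma w_i .$$

Equality holds at $\xi=\xi_i^*$, so this is a price equilibrium.

**An equilibrium gives a partition.** Let $W^t$ be the total export at step $t\in\{1,2\}$. Since $W^1+W^2=\sum_i|\xi_i|\le W$, it suffices to show that $W^1=W^2=W/2$.

If $\rho^t+\phi<a_2$ at both steps, member $0$ buys $W/2$ from the pool at each of them. Then $W^1,W^2\ge W/2$, as required.

Otherwise, one margin is at least $\sigma$. Each member can then gain at least $3\sigma w_i/4$ compared with $\xi_i=0$. Her chosen direction must therefore have a margin of at least $\sigma/2$. This exceeds the slope of her upstream cost, so $|\xi_i|=w_i$. Hence $W^1+W^2=W$.

Suppose that $W^1>W/2>W^2$; the opposite case is symmetric. Then $\mu^1>0$. At step 2, members $1,\dots,n$ import $W^1$, which is more than the pool can supply. One of them buys at retail, so $\rho^2+\phi\ge a_1$. Together with $\mu^1>0$, this gives $\rho^1>a_1\ge b_1$. All of $W^1$ is therefore sold to the pool at step 1, and no holder of contract 1 buys there. But member $0$ buys at most $W/2$, which contradicts (3).

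A price equilibrium thus exists exactly when a partition does. For $n=1$ there is none, which gives the example with two members. ∎
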